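# Doubling the Variable: Primal Lower Nice Functions and the Reach of Epigraphs of Separable Sums

Claude

*Autonomous unpublished manuscript*

**Abstract:** Primal lower nice functions have prox-regular epigraphs, and the converse fails even on the real line. We show that doubling the variable restores it. In a uniformly convex and uniformly smooth Banach space, a proper lower semicontinuous function $f$ is $V$-primal lower nice at $\bar x$ if and only if the epigraph of $f(x)+f(y)$ is generalised $V$-prox-regular along its vertical half-line over $(\bar x,\bar x)$, with constants independent of the height. Further copies cost only a universal factor. Let $R_n$ be the width of the tube on which the generalised projection onto the epigraph of $f(x_1)+\dots+f(x_n)$ is well posed. Then $R_n\ge R_2/\sqrt2$ for all $n$, in every reflexive smooth Banach space. In Hilbert spaces, where $R_n$ is the usual reach, we prove that $R_n\ge \frac{n-1}{1+(n-2)\sqrt2}R_2$ for $n\ge2$. This constant is optimal for each $n$ in dimension at least two. On the real line it can be replaced by $1$.

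**Keywords:** primal lower nice function; generalised projection; generalised prox-regularity; positive reach; separable sum

## 1. Introduction and Preliminaries

Throughout, $X$ is a real reflexive smooth Banach space with duality mapping $J$, and $f:X\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous (l.s.c.). Closed unit balls are denoted by $\mathbb B$ and $\mathbb B_*$. We put
$$V(x^*,x)=\|x^*\|^2-2\langle x^*,x\rangle+\|x\|^2 .$$
Products carry the $\ell^2$-sum norm. Thus $J$ acts coordinatewise, $V$ is additive, and $V(b,t)=(t-b)^2$ on $\mathbb R$.

For a non-empty closed set $S$, let $d_S^V(z^*)=\inf_{z\in S}V(z^*,z)$. The set $\pi_S(z^*)$ of minimisers is the generalised projection of $z^*$. The $V$-proximal normal cone $N^\pi(S;z)$ consists of those $z^*$ for which $z\in\pi_S(Jz+\rho z^*)$ for some $\rho>0$. We will often use the identity
$$V(Jz+z^*,w)-V(Jz+z^*,z)=V(Jz,w)-2\langle z^*,w-z\rangle. \tag{1}$$
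The geometric subdifferential is $\partial_G^\pi f(x)=\{x^*:(x^*,-1)\in N^\pi(\operatorname{epi}f;(x,f(x)))\}$.

**Definition 1** ([1,2]). *The set $S$ is generalised $V$-prox-regular at $\bar z\in S$, with constants $r,\varepsilon>0$, if $z\in\pi_{S\cap(\bar z+\varepsilon\mathbb B)}(Jz+rz^*)$ whenever $z\in S\cap(\bar z+\varepsilon\mathbb B)$ and $z^*\in N^\pi(S;z)\cap\varepsilon\mathbb B_*$.*

**Definition 2** ([1]). *The function $f$ is $V$-primal lower nice ($V$-p.l.n.) at $\bar x\in\operatorname{dom}f$ if there are $\delta,C>0$ such that*
$$f(y)\ge f(x)+\langle x^*,y-x\rangle-C(1+\|x^*\|)V(Jx,y) \tag{2}$$
*for all $x,y\in\bar x+\delta\mathbb B$ and $x^*\in\partial_G^\pi f(x)$.*

This is Definition 5 of [1] with its parameter $t\ge\max\{T,\|x^*\|/c\}$ eliminated. In Hilbert spaces it is the notion introduced by Poliquin [3].

Bounkhel and Bachar proved that $V$-p.l.n. functions have generalised $V$-prox-regular epigraphs [1, Theorem 6]. They assumed that $X$ is $V$-proximal trustworthy, with moduli of convexity and smoothness of power type. Bernard, Thibault and Zlateva [4] had obtained a result of the same kind for $J$-primal lower regular functions. The converse is false (Example 1). The closest substitute known to us is due to Konstantinov and Zlateva [5]. They characterise uniformly lower regular functions on Hilbert spaces by a modified property of the epigraph, called epi prox-regularity.

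We keep the notion of prox-regularity unchanged and enlarge the function instead. Write
$$E_n(f)=\{(x_1,\dots,x_n,t)\in X^n\times\mathbb R:\ f(x_1)+\dots+f(x_n)\le t\}.$$
*Which functions have all the sets $E_n(f)$ prox-regular, and how does the constant depend on $n$?*

The answer is that two copies decide. Let $R_n(f)$ be the $V$-reach of $E_n(f)$, defined in Section 2.

- In every reflexive smooth space, $R_n(f)\ge R_2(f)/\sqrt2$ for all $n$ (Theorem 1).
- In uniformly convex and uniformly smooth spaces, prox-regularity of $E_2(f)$, uniformly along a vertical half-line, characterises the $V$-p.l.n. property (Theorem 2).
- In Hilbert spaces we find the best constant for each $n\ge2$ (Theorems 3 and 4).

To our knowledge, these results are new even for $X=\mathbb R^d$. They have a classical counterpart in the theorem of Debreu and Koopmans [6], by which quasiconvexity of $f(x)+f(y)$ forces a finite function $f$ on an open convex set to be convex.

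## 2. On the $V$-Reach of Closed Sets

**Definition 3.** *Let $\mathcal W(S)$ be the set of those $z^*$ for which every minimising sequence of $V(z^*,\cdot)$ on $S$ converges in norm. The $V$-reach of $S$ is*
$$\operatorname{rch}S=\sup\{r\ge0:\ d_S^V(z^*)<r^2\Rightarrow z^*\in\mathcal W(S)\}.$$
*We put $R_n(f)=\operatorname{rch}E_n(f)$.*

On $\mathcal W(S)$ the projection is single-valued. It is also continuous there, since projections of points $z_k^*\to z^*$ form a minimising sequence for $z^*$.

We recall some standard facts. The function
$$\Phi(z^*)=\|z^*\|^2-d_S^V(z^*)=\sup_{z\in S}\big(2\langle z^*,z\rangle-\|z\|^2\big)$$
is convex and continuous. By Šmulyan's criterion, $\mathcal W(S)$ is its set of points of Fréchet differentiability, and $\nabla\Phi=2\pi_S$ there. As the space is reflexive, $\mathcal W(S)$ is dense (see [7,8]). In a uniformly convex smooth space, $V(Jz_k,w_k)\to0$ implies $\|z_k-w_k\|\to0$ for bounded sequences [9].

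In a Hilbert space, $\operatorname{rch}S$ is the reach in the sense of Federer [10], with continuity of the projection included. By [11,12], $\operatorname{rch}S\ge r$ if and only if $S$ is $r$-prox-regular, that is,
$$\langle v,w-z\rangle\le\frac{\|v\|}{2r}\|w-z\|^2\qquad(z,w\in S,\ v\in N^\pi(S;z)). \tag{3}$$
In that case the projection is Lipschitz on $\{d_S\le\rho\}$ for each $\rho<r$.

The next proposition links Definitions 1 and 3. Statements of this type are known (compare [2,4,12]). We give a proof because we need control of the constants.

**Proposition 1.** *Let $S$ be a closed set in a uniformly convex and uniformly smooth Banach space $Z$.*

*(a) If $S$ is generalised $V$-prox-regular at $\bar z$ with constants $r,\varepsilon$, then $J\bar z+\eta\mathbb B_*\subset\mathcal W(S)$ for some $\eta>0$ depending only on $Z,\bar z,r,\varepsilon$.*

*(b) Let $z\in S$, and suppose that $\mathcal W(S)$ contains the open ball of radius $\delta$ about $Jz$. Then $z\in\pi_S(Jz+z^*)$ for all $z^*\in N^\pi(S;z)\cap\delta\mathbb B_*$.*

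**Proof.** (a) Suppose that $\|z^*-J\bar z\|\le2\eta$ and $V(z^*,w)\le V(z^*,\bar z)+\eta$. By (1), $V(J\bar z,w)\le\eta+4\eta\|w-\bar z\|$. Hence we can fix $\eta$, independently of $S$, so that these two conditions imply
$$\|w-\bar z\|\le\varepsilon,\qquad\|z^*-Jw\|\le r\varepsilon/2 .$$
Let $z^*\in J\bar z+\eta\mathbb B_*$, and let $(w_m)$ be a minimising sequence for $z^*$. Take $z_k^*\in\mathcal W(S)$ with $z_k^*\to z^*$, and put $z_k=\pi_S(z_k^*)$. For large $k,m$, Definition 1 applies to the normal $2(z_k^*-Jz_k)/r$. It gives $4\langle z_k^*-Jz_k,w_m-z_k\rangle\le V(Jz_k,w_m)$. By (1),
$$\tfrac12V(Jz_k,w_m)\le V(z_k^*,w_m)-d_S^V(z_k^*)\to0\qquad(k,m\to\infty).$$
Thus $(w_m)$ is a Cauchy sequence.

(b) Fix $w\in S$ and $0<\delta'<\delta$. For small $t>0$, let $m=z+t(w-z)$ and $\psi=\Phi-2\langle\cdot,m\rangle$. We have
$$\psi\ge-(1-t)\|z\|^2-t\|w\|^2,\qquad\psi(Jm)\le-\|m\|^2\le-\|z\|^2-2t\langle Jz,w-z\rangle .$$
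Hence $\psi(Jm)-\inf\psi\le tV(Jz,w)$. Ekeland's principle gives $w^*\in Jm+\delta'\mathbb B_*\subset\mathcal W(S)$ with $\|\nabla\psi(w^*)\|\le tV(Jz,w)/\delta'$. So $z_t=\pi_S(w^*)$ satisfies $\|z_t-m\|\le tV(Jz,w)/(2\delta')$.

For $z^*\in N^\pi(S;z)$, the quantity $\langle z^*,z_t-z\rangle$ is bounded above by a constant multiple of $V(Jz,z_t)=o(t)$. Therefore
$$t\langle z^*,w-z\rangle\le t\|z^*\|\,V(Jz,w)/(2\delta')+o(t).$$
Let $t\downarrow0$ and $\delta'\uparrow\delta$, and apply (1). □

In particular, in such spaces a set of positive $V$-reach is generalised $V$-prox-regular at each of its points.

## 3. Epigraphs of Separable Sums

A unique projection of a symmetric point onto $E_2(f)$ must be symmetric. The following lemma turns this observation into a convexity property. It underlies Theorems 1–3.

**Lemma 1.** *Let $a^*\in X^*$, $c=V(a^*,\cdot)$ and $I=(b_0,\infty)$ with $-\infty\le b_0<\infty$. Assume that $(a^*,a^*,b)\in\mathcal W(E_2(f))$ for all $b\in I$. Then its projection has the form $(x_b,x_b,2u_b)$ and is continuous in $b$. The number $\lambda_b=2u_b-b$ is non-negative, and $u_b=f(x_b)$ if $\lambda_b>0$. Moreover, the following assertions hold.*

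*(i) For $b,b'\in I$,*
$$c(x_{b'})+2\lambda_bu_{b'}\ge c(x_b)+2\lambda_bu_b, \tag{4}$$
*with equality only if $x_b=x_{b'}$. Consequently, $\lambda_b=\lambda_{b'}$ implies $x_b=x_{b'}$, and $\lambda_b<\lambda_{b'}$ implies $u_b\ge u_{b'}$.*

*(ii) If $b\in I$, $(y,u)\in\operatorname{epi}f$ and $2u-\lambda_b\in I$, then $c(y)+2\lambda_bu\ge c(x_b)+2\lambda_bu_b$.*

*(iii) Let $(y_k,v_k)$ be a minimising sequence for the projection of $(a^*,u-\lambda)$ onto $\operatorname{epi}f$. If $v_k\to u$ and $b=2u-\lambda\in I$, then $y_k\to x_b$, $u=u_b$ and $\lambda=\lambda_b$.*

*(iv) If $I=\mathbb R$, then $f$ is bounded below on every set $\{c\le s\}$.*

**Proof.** The first assertions follow from symmetry, from Section 2, and from varying the last coordinate. The set $K=\{u_b:b\in I\}$ is an interval, and it is unbounded above. Define the non-increasing function
$$\sigma(u)=\inf\{c(y):f(y)\le u\}.$$
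Comparison with the points of $E_2(f)$ at height $2u_b$ gives $\sigma(u_b)=c(x_b)$ and
$$\sigma(u')+\sigma(u'')\ge2\sigma(u_b)\qquad\text{whenever }u'+u''=2u_b.$$
Thus $\sigma$ is finite, monotone and midpoint convex on $K$. Hence it is convex on $K$.

(i) Comparison with the points $(y,y,2u)$ gives
$$\sigma(u)\ge\sigma(u_b)-2\lambda_b(u-u_b)-2(u-u_b)^2 .$$
By convexity, the quadratic term can be dropped for $u\in K$. This is (4).

Suppose that equality holds, and choose $b''\in I$ with $2u_{b''}=u_b+u_{b'}$. Then (4) for the pair $b,b''$ gives $c(x_b)+c(x_{b'})\le2c(x_{b''})$. So $(x_b,x_{b'},2u_{b''})$ is a projection of $(a^*,a^*,b'')$, and $x_b=x_{b'}$. The two consequences follow by adding (4) to the same inequality with $b$ and $b'$ interchanged.

(ii) Put $b'=2u-\lambda_b$. Then
$$2c(y)+\lambda_b^2\ge2c(x_{b'})+\big(\lambda_b+2(u_{b'}-u)\big)^2\ge2c(x_{b'})+\lambda_b^2+4\lambda_b(u_{b'}-u).$$
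Now apply (4).

(iii) Let $s=\lim c(y_k)$ and $e=u_b-u$. Since the sequence is minimising, $s+\lambda^2\le c(x_b)+(\lambda+e)^2$. As $\lambda_b=\lambda+2e$, we obtain
$$2c(x_b)+\lambda_b^2\ge2s+\lambda^2+2e^2 .$$
On the other hand, the value of $V((a^*,a^*,b),\cdot)$ at $(y_k,y_k,2v_k)$ tends to $2s+\lambda^2$. Hence $e=0$ and this sequence is minimising, so it converges.

(iv) Otherwise $\sigma\le s$ on $\mathbb R$. Then $\lambda_b^2\le2s$ for all $b$, so $K=\mathbb R$. Being convex and bounded, $\sigma$ is a constant $\sigma_0$. Choose $y_k$ with $f(y_k)\le-k$ and $c(y_k)\to\sigma_0$. The sequence $(y_k,y_k,0)$ is minimising for $b=0$, so $(y_k)$ converges. This contradicts the lower semicontinuity of $f$. □

The function $b\mapsto d^V_{E_2(f)}(a^*,a^*,b)$ is continuous and non-increasing. So if $R_2(f)\ge r$, Lemma 1 applies to
$$I=\{b:\ d^V_{E_2(f)}(a^*,a^*,b)<r^2\}, \tag{5}$$
provided that this set is non-empty.

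**Theorem 1.** *Let $f_1,\dots,f_n$ be proper l.s.c. functions on reflexive smooth Banach spaces, and let $S$ be the epigraph of $f_1(x_1)+\dots+f_n(x_n)$. Then*
$$\operatorname{rch}S\ge\frac1{\sqrt2}\min_iR_2(f_i).$$
*In particular, $R_n(f)\ge R_2(f)/\sqrt2$ for all $n\ge1$.*

**Proof.** Let $0<r<\infty$ with $r\le\min_iR_2(f_i)$. Fix $z^*=(a_1^*,\dots,a_n^*,b)$ with $d=d_S^V(z^*)<r^2/2$. Put $c_i=V(a_i^*,\cdot)$, and let $I_i$ be the interval (5) for $f_i$ and $a_i^*$.

Take a minimising sequence $(x_1^k,\dots,x_n^k,t^k)$, and write $t^k=\sum_iu_i^k$ with $u_i^k\ge f_i(x_i^k)$. For some $d'<r^2/2$, eventually $c_i(x_i^k)\le d'$ for all $i$. If $f_i$ were unbounded below on $\{c_i\le d'\}$, then $I_i=\mathbb R$, contrary to Lemma 1(iv). Since $(t^k)$ is bounded, all the sequences $(u_i^k)$ are therefore bounded.

Along a subsequence, $u_i^k\to u_i$ and $c_i(x_i^k)\to s_i$. With $\lambda=\sum_iu_i-b$, we have $\sum_is_i+\lambda^2=d$. Replace the $i$-th pair by an arbitrary $(y,v)\in\operatorname{epi}f_i$ and pass to the limit. This gives
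$$c_i(y)+(v-u_i+\lambda)^2\ge s_i+\lambda^2 .$$
Thus $(x_i^k,u_i^k)$ is minimising for the projection of $(a_i^*,u_i-\lambda)$ onto $\operatorname{epi}f_i$. Furthermore, $2s_i+\lambda^2\le2d<r^2$, so $2u_i-\lambda\in I_i$. By Lemma 1(iii), $(x_i^k)$ converges. Hence every minimising sequence has a convergent subsequence.

It remains to prove uniqueness. Let $(x,t)$ and $(x',t')$ be minimisers, and put $\lambda=t-b$, $\lambda'=t'-b$. Apply the preceding argument to the constant sequences. It shows that the triples $(x_i,u_i,\lambda)$ and $(x_i',u_i',\lambda')$ both lie on the curve of Lemma 1 for $f_i$. Summing (4) over $i$ yields
$$d-\lambda'^2+2\lambda t'\ge d-\lambda^2+2\lambda t,$$
that is, $(\lambda-\lambda')^2\le0$. So $t=t'$, and $x=x'$ by Lemma 1(i). □

## 4. $V$-Primal Lower Nice Functions

We now obtain the converse of [1, Theorem 6]. The case $n=1$ of the implication (1) ⇒ (3) below is that theorem, without the power-type and trustworthiness assumptions. As in [1], horizontal normals are approximated by non-horizontal ones, an idea that goes back to Rockafellar.

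**Theorem 2.** *Let $X$ be uniformly convex and uniformly smooth, and let $\bar x\in\operatorname{dom}f$. The following assertions are equivalent:*

1. *$f$ is $V$-p.l.n. at $\bar x$;*
2. *$E_2(f)$ is generalised $V$-prox-regular at all points $(\bar x,\bar x,\alpha)$ with $\alpha\ge2f(\bar x)$, with constants independent of $\alpha$;*
3. *for all $n\ge1$, $E_n(f)$ is generalised $V$-prox-regular at all points $(\bar x,\dots,\bar x,\alpha)$ with $\alpha\ge nf(\bar x)$, with constants independent of $n$ and $\alpha$.*

**Proof.** The implication (3) ⇒ (2) is trivial.

(2) ⇒ (1). Vertical translations preserve $V$. We may therefore apply Proposition 1(a), at the fixed point $(\bar x,\bar x,0)$, to the sets $E_2(f)-(0,0,\alpha)$. We obtain $\gamma>0$ such that $\mathcal W(E_2(f))$ contains
$$O=\{(a_1^*,a_2^*,b):\ \|a_i^*-J\bar x\|<2\gamma\ (i=1,2),\ b\in I\},\qquad I=(2f(\bar x)-2\gamma,\infty).$$
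Choose $\delta>0$ such that $\|Jx-J\bar x\|<\gamma$ and $2f(x)>2f(\bar x)-\gamma$ on $\bar x+\delta\mathbb B$.

Let $x\in\bar x+\delta\mathbb B$ and $x^*\in\partial_G^\pi f(x)$. For small $\lambda>0$, the point $(x,f(x))$ is a projection of $(Jx+\lambda x^*,f(x)-\lambda)$ onto $\operatorname{epi}f$. By Lemma 1(iii),
$$(x,x,2f(x))\in\pi_{E_2(f)}\big(Jx+\lambda x^*,\ Jx+\lambda x^*,\ 2f(x)-\lambda\big). \tag{6}$$
Thus $(x^*,x^*,-1)$ is a $V$-proximal normal to $E_2(f)$. The open ball of radius $\gamma$ about $(Jx,Jx,2f(x))$ lies in $O$. By Proposition 1(b), relation (6) also holds for
$$\lambda=\gamma\big/\sqrt{1+2\|x^*\|^2}.$$
For this $\lambda$ and any $y\in(\bar x+\delta\mathbb B)\cap\operatorname{dom}f$, we have $2f(y)-\lambda\in I$. Lemma 1(ii), with $a^*=Jx+\lambda x^*$, and identity (1) give
$$V(Jx,y)-2\lambda\langle x^*,y-x\rangle+2\lambda\big(f(y)-f(x)\big)\ge0 .$$
Hence (2) of Definition 2 holds with $C=1/\gamma$.

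(1) ⇒ (3). Let $\delta,C$ be as in Definition 2. We first prove that
$$\langle x^*,y-x\rangle-\lambda(v-u)\le C(\lambda+\|x^*\|)V(Jx,y) \tag{7}$$
whenever $(x^*,-\lambda)\in N^\pi(\operatorname{epi}f;(x,u))$, $(y,v)\in\operatorname{epi}f$, $\|x-\bar x\|<\delta$ and $\|y-\bar x\|\le\delta$. Necessarily $\lambda\ge0$.

*Case 1: $\lambda>0$.* Then $u=f(x)$ and $x^*/\lambda\in\partial_G^\pi f(x)$. So (7) follows from Definition 2.

*Case 2: $\lambda=0$.* Write $d=d^V_{\operatorname{epi}f}$ and $a^*=Jx+x^*$. After scaling down $x^*$, identity (1) shows that
$$V(a^*,y')+(v'-u)^2\ge V(a^*,x)+\tfrac12\big[V(Jx,y')+(v'-u)^2\big]\qquad\text{for all }(y',v')\in\operatorname{epi}f.$$
Thus every minimising sequence for $(a^*,u)$ converges to $(x,u)$. For $b\le u$, upward translation by $u-b$ maps $\operatorname{epi}f$ into itself. Hence $d(a^*,b)\ge V(a^*,x)$, and in the case of equality every minimising sequence for $(a^*,b)$ converges to $(x,b)$. It follows that $(a^*,f(x))\in\mathcal W(\operatorname{epi}f)$, with projection $(x,f(x))$, and that
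$$d(a^*,b)>d(a^*,f(x))\qquad\text{for }b<f(x).$$

Every open ball about $(a^*,f(x))$ contains a point $(a_1^*,b_1)\in\mathcal W(\operatorname{epi}f)$ whose projection has height greater than $b_1$. Otherwise we would have $d(a_1^*,b_1+h)\le d(a_1^*,b_1)+h^2$ for all $h\in\mathbb R$, at a dense set of points of the ball and hence at all of them. Then $d(a^*,\cdot)$ would be constant near $f(x)$, a contradiction.

We thus find $(a_k^*,b_k)\to(a^*,f(x))$ with projections $(x_k,t_k)\to(x,f(x))$ and $t_k>b_k$. Apply Case 1 to the normals $(a_k^*-Jx_k,b_k-t_k)$, which tend to $(x^*,0)$. In the limit we obtain (7).

Now let $\zeta^*=(x_1^*,\dots,x_n^*,-\lambda)$ be a normal to $E_n(f)$ at $z=(x_1,\dots,x_n,t)$, with $\|\zeta^*\|\le1$. Write $t=\sum u_i$ with $u_i\ge f(x_i)$. Freezing the other variables shows that $(x_i^*,-\lambda)$ is normal to $\operatorname{epi}f$ at $(x_i,u_i)$. Suppose that the first $n$ coordinates of $z$ and of $w\in E_n(f)$ lie in $\bar x+\frac\delta2\mathbb B$. Summing (7) gives
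$$\langle\zeta^*,w-z\rangle\le2C\,V(Jz,w).$$
By (1), Definition 1 holds with $r=1/(4C)$ and $\varepsilon=\min\{1,\delta/2\}$. □

**Corollary 1.** *Let $X$ be a Hilbert space. Then $R_2(f)>0$ if and only if $f$ is p.l.n. at all points of $\operatorname{dom}f$ with the same constants $\delta,C$. More precisely, if $0<r<\infty$, $r\le R_2(f)$, $p\in\partial_G^\pi f(x)$ and $\sqrt2\|y-x\|<r$, then*
$$f(y)\ge f(x)+\langle p,y-x\rangle-\frac{\sqrt{1+2\|p\|^2}}{2\big(r-\sqrt2\|y-x\|\big)}\|y-x\|^2 .$$

**Proof.** We may assume that $y\in\operatorname{dom}f$. Take $\lambda>0$ with $\lambda\sqrt{1+2\|p\|^2}<r-\sqrt2\|y-x\|$, and put $a=x+\lambda p$. In a Hilbert space $\partial_G^\pi$ is the usual proximal subdifferential, so $(p,p,-1)$ is normal to $E_2(f)$. By (3), the projection of $(a,a,2f(x)-\lambda)$ is $(x,x,2f(x))$. The point $(a,a,2f(y)-\lambda)$ is at distance less than $r$ from $(y,y,2f(y))$. So Lemma 1(ii) applies with the interval (5). Letting $\lambda$ increase to its bound gives the inequality.

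Conversely, suppose that $\delta,C$ are uniform. Apply (7) in each coordinate, with $\bar x=x$. For a unit normal $\zeta$ to $E_2(f)$ at $z$, we get $\langle\zeta,w-z\rangle\le2C\|w-z\|^2$ if $\|w-z\|\le\delta$. If $\|w-z\|>\delta$, then $\langle\zeta,w-z\rangle\le\|w-z\|^2/\delta$. Thus (3) holds for some $r>0$. □

**Example 1.** One copy is not enough. Let $f(x)=x^{1/3}$ on $\mathbb R$. The boundary of $\operatorname{epi}f$ is the curve $t\mapsto(t^3,t)$, which has bounded curvature. After a rotation by $\pi/4$, it is the graph of a $1$-Lipschitz function with bounded second derivative. So $R_1(f)>0$. However, $f''(x)/(1+|f'(x)|)\to-\infty$ as $x\downarrow0$. Hence $f$ is not p.l.n. at $0$, and $R_2(f)=0$.

**Example 2.** The half-line in Theorem 2 cannot be replaced by its endpoint. Let $f(0)=0$ and $f=1$ elsewhere on $\mathbb R$. Then $E_2(f)$ is convex near the origin. But the inequality of Definition 2 fails for $y=0$, $x^*=0$ and small $x\ne0$.

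## 5. The Best Constant in Hilbert Spaces

In this section $X$ is a Hilbert space, and we write $\partial f$ for $\partial_G^\pi f$. For $n\ge2$, put
$$\kappa_n=\sqrt2-\frac{\sqrt2-1}{n-1}=\frac{1+(n-2)\sqrt2}{n-1}.$$
We write $\kappa=1$ if $X=\mathbb R$, and $\kappa=\kappa_n$ otherwise.

**Theorem 3.** *For every proper l.s.c. function $f$ on a Hilbert space and every $n\ge2$, we have $R_n(f)\ge R_2(f)/\kappa_n$. If $X=\mathbb R$, then $R_n(f)\ge R_2(f)$.*

We need two lemmas.

**Lemma 2.** *Let $F$ be a proper l.s.c. function on a Hilbert space with $\operatorname{rch}(\operatorname{epi}F)\ge r$. Then $F$ is bounded below on every ball of radius $\rho<r$.*

**Proof.** Suppose that $F$ is unbounded below on $a+\rho\mathbb B$. Then $\sigma(u)=\inf\{\|y-a\|^2:F(y)\le u\}$ increases to some $s\le\rho^2$ as $u\to-\infty$. Choose $y_k$ with $F(y_k)\le-k$ and $\|y_k-a\|^2\to s$.

Let $(x_\beta,t_\beta)$ be the projection of $(a,\beta)$ onto $\operatorname{epi}F$. The distance is at most $\rho$, so $t_\beta\le\beta+\rho$ and $\|x_\beta-a\|^2\ge\sigma(\beta+\rho)$. For $k\ge-\beta$, inequality (3) with $w=(y_k,\beta)$ gives
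$$(1-\rho/r)\|y_k-x_\beta\|^2\le\|y_k-a\|^2-\sigma(\beta+\rho).$$
Let $k\to\infty$ and then $\beta\to-\infty$. We see that $(y_k)$ is a Cauchy sequence, contrary to lower semicontinuity. □

Assume that $R_2(f)\ge r$, with $0<r<\infty$. If $p\in\partial f(x)$ and $q\in\partial f(y)$, then $(p,q,-1)$ is normal to $E_2(f)$. For $x',y'\in\operatorname{dom}f$ and $\Delta=f(x')+f(y')-f(x)-f(y)$, inequality (3) reads
$$\langle p,x'-x\rangle+\langle q,y'-y\rangle-\Delta\le\frac{\sqrt{1+\|p\|^2+\|q\|^2}}{2r}\big(\|x'-x\|^2+\|y'-y\|^2+\Delta^2\big). \tag{8}$$
The choice $(x',y')=(y,x)$ makes $\Delta$ vanish and gives
$$\langle p-q,x-y\rangle\ge-\frac1r\sqrt{1+\|p\|^2+\|q\|^2}\;\|x-y\|^2. \tag{9}$$

**Lemma 3.** *Assume that $R_2(f)\ge r$ and $n\ge2$. For $i=1,\dots,n$, let $t\mapsto(y_i(t),p_i(t))$ be a curve in the graph of $\partial f$, differentiable at $0$, such that $f\circ y_i$ is continuous at $0$. At $t=0$, put*
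$$H_i=\|\dot y_i\|^2,\quad U_i=\langle p_i,\dot y_i\rangle,\quad A_i=-r\langle\dot p_i,\dot y_i\rangle,\quad\omega=\Big(1+\sum\|p_i\|^2\Big)^{1/2}.$$
*Then $(f\circ y_i)'(0)=U_i$, and with $U=\sum U_i$,*
$$\sum A_i\le\kappa\,\omega\Big(\sum H_i+U^2\Big). \tag{10}$$

**Proof.** Apply (8) in both directions between $y_i(0)$ and $y_i(t)$, with the second variable frozen. For $\Delta=f(y_i(t))-f(y_i(0))$, this gives
$$|\Delta-\langle p_i(0),y_i(t)-y_i(0)\rangle|=O(t^2+\Delta^2).$$
Since $\Delta\to0$, the first assertion follows.

Next, fix $\tau\in\mathbb R$ and apply (8) in both directions between $(y_i(0),y_j(0))$ and $(y_i(t),y_j(\tau t))$. Add the two inequalities, divide by $t^2$ and let $t\to0$. With $\omega_{ij}=(1+\|p_i\|^2+\|p_j\|^2)^{1/2}$, we obtain
$$A_i+\tau^2A_j\le\omega_{ij}\big(H_i+\tau^2H_j+(U_i+\tau U_j)^2\big). \tag{11}$$
For $j=i$ and $\tau=-1$, this says that $A_i\le\omega_{ii}H_i$. Relabel so that $\|p_1\|$ is the largest of the norms $\|p_i\|$.

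*Case 1: $X$ is arbitrary.* We have $\omega_{11}\le\sqrt2\,\omega$, and $\omega_{jj}\le\omega_{1j}\le\omega$ for $j\ge2$. Hence
$$e_1:=A_1-\omega H_1\le(\sqrt2-1)\omega H_1,\qquad e_j:=\omega H_j-A_j\ge0\quad(j\ge2).$$
By (11), $e_1\le\tau^2e_j+\omega(U_1+\tau U_j)^2$ for all $\tau$ and all $j\ge2$.

Among the indices $j\ge2$ with $U_j\ne0$, choose one that minimises $e_j/U_j^2$, and take $\tau=(U-U_1)/U_j$. If there is no such index, take $\tau=0$. Since $(U-U_1)^2\le(n-1)\sum_{k\ge2}U_k^2$, we get
$$e_1\le(n-1)\sum_{k\ge2}e_k+\omega U^2 .$$
Consequently,
$$\sum A_i-\omega\sum H_i=e_1-\sum_{k\ge2}e_k\le\frac{n-2}{n-1}e_1+\frac{\omega U^2}{n-1}\le(\kappa_n-1)\omega H_1+\omega U^2 .$$
This proves (10) with $\kappa_n$.

*Case 2: $X=\mathbb R$.* Put $p=|p_1|$, $q^2=\sum_{j\ge2}p_j^2$ and $H'=\sum_{j\ge2}H_j$. If $q\ge p$, then $\omega_{ii}\le\omega$ for all $i$, and we are done. Otherwise, put $w=\sqrt{1+2p^2}$ and $w'=\sqrt{1+2q^2}$. Then
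$$\sum A_i\le wH_1+w'H',\qquad w^2-\omega^2=\omega^2-w'^2=p^2-q^2>0 .$$
In dimension one, $p\sqrt{H_1}=|U_1|\le|U|+q\sqrt{H'}$. By the Cauchy–Schwarz inequality,
$$p^2H_1\le\Big(\frac1\omega+\frac{q^2}{\omega-w'}\Big)\big(\omega U^2+(\omega-w')H'\big).$$
The first factor satisfies
$$\frac1\omega+\frac{q^2}{\omega-w'}=\frac{(p^2-q^2)/\omega+q^2(\omega+w')}{p^2-q^2}\le\frac{p^2(\omega+w)}{p^2-q^2}=\frac{p^2}{w-\omega}.$$
Hence $(w-\omega)H_1\le\omega U^2+(\omega-w')H'$, which gives (10) with $\kappa=1$. □

**Proof of Theorem 3.** We may assume that $n\ge3$. Let $0<r<\infty$ with $r\le R_2(f)$. Fix $(a_1,\dots,a_n,b)$ whose squared distance $d$ to $E_n(f)$ is less than $r^2/\kappa^2$. Note that $d<r^2$.

*Step 1: minimising sequences have convergent subsequences.* Write a minimising sequence as $(x_1^k,\dots,x_n^k,\sum_iu_i^k)$, with $u_i^k\ge f(x_i^k)$. By Lemma 2, applied to $f(x)+f(y)$, each sum $u_i^k+u_j^k$ with $i\ne j$ is bounded below. Since $\sum_iu_i^k$ is bounded, these sums are bounded. As $n\ge3$, each $u_i^k$ is bounded.

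Pass to a subsequence with $u_i^k\to u_i$, and put $\lambda=\sum u_i-b$. As in Theorem 1, $(x_i^k,x_j^k,u_i^k+u_j^k)$ is minimising for the projection of $(a_i,a_j,u_i+u_j-\lambda)$ onto $E_2(f)$. The squared distance is at most $d<r^2$, so this sequence converges.

It remains to rule out two distinct nearest points $(x,b+\lambda)$ and $(x',b+\lambda')$. We may assume that $\lambda\le\lambda'$.

*Step 2: the coordinates $j\ge3$.* Relabel so that $\{1,2\}$ contains an index maximising $\|x_i-a_i\|$ and an index maximising $\|x_i'-a_i\|$. For $j\ge3$, we then have $2\|x_j-a_j\|^2+\lambda^2\le d<r^2$, and likewise for $x'$. By Lemma 1(iii), the triples $(x_j,f(x_j),\lambda)$ and $(x_j',f(x_j'),\lambda')$ lie on the curve of Lemma 1 for $a_j$ and the interval (5). Put
$$\beta=b-\sum_{j\ge3}f(x_j),\qquad\beta'=b-\sum_{j\ge3}f(x_j').$$
The projections of $(a_1,a_2,\beta)$ and $(a_1,a_2,\beta')$ onto $E_2(f)$ are $(x_1,x_2,\beta+\lambda)$ and $(x_1',x_2',\beta'+\lambda')$. They are unique, since $d<r^2$.

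If $\lambda=\lambda'$, Lemma 1(i) gives $x_j=x_j'$ for $j\ge3$. Then $\beta=\beta'$, and the two nearest points coincide. So $\lambda<\lambda'$. Now Lemma 1(i) gives $\beta\le\beta'$, and uniqueness gives $\beta<\beta'$.

For $j\ge3$ and $\mu\in[\lambda,\lambda']$, let $\xi_j(\mu)$ be the point of the $j$-th curve with multiplier $\mu$. It exists by the intermediate value theorem and is unique by Lemma 1(i). It depends continuously on $\mu$, since a compact interval of the parameter suffices to cover $[\lambda,\lambda']$.

We check that $\xi_j$ is locally Lipschitz on $(\lambda,\lambda')$. The vector $p(\mu)=(a_j-\xi_j(\mu))/\mu$ belongs to $\partial f(\xi_j(\mu))$, and $\mu\sqrt{1+2\|p(\mu)\|^2}<r$. For $h=\xi_j(\mu')-\xi_j(\mu)$, inequality (9) gives
$$\Big(1-\frac\mu r\sqrt{1+\|p(\mu)\|^2+\|p(\mu')\|^2}\Big)\|h\|^2\le|\mu'-\mu|\,\|p(\mu')\|\,\|h\| .$$
The bracket is locally bounded away from zero, which proves the Lipschitz property.

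By Lemma 1(i), $f\circ\xi_j$ is non-increasing, and for $0<\mu<\mu'$,
$$2\mu\big(f(\xi_j(\mu))-f(\xi_j(\mu'))\big)\le\|\xi_j(\mu')-a_j\|^2-\|\xi_j(\mu)-a_j\|^2 .$$
So $f\circ\xi_j$ is continuous on $(\lambda,\lambda']$ and locally Lipschitz on $(\lambda,\lambda')$. It is also continuous at $\lambda$, by monotonicity and lower semicontinuity.

*Step 3: a path.* For $s\in[\beta,\beta']$, the distance from $(a_1,a_2,s)$ to $E_2(f)$ is non-increasing in $s$ and at most $\sqrt d$. Its projection $(y_1(s),y_2(s),s+\mu(s))$ is therefore Lipschitz in $s$. Choose $[s_0,s_1]\subset[\beta,\beta']$ with $\mu(s_0)=\lambda$, $\mu(s_1)=\lambda'$, and $\lambda<\mu<\lambda'$ in between. On this interval, put $y_j=\xi_j\circ\mu$ for $j\ge3$, and
$$B(s)=s+\sum_{j\ge3}f(y_j(s)),\qquad D(s)=\sum_{i=1}^n\|y_i(s)-a_i\|^2+\mu(s)^2 .$$
Both functions are continuous, and they are locally Lipschitz on $(s_0,s_1)$. Moreover,
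$$B(s_0)=b+s_0-\beta\ge b\ge b+s_1-\beta'=B(s_1),\qquad D(s_0)\le d. \tag{12}$$

On $(s_0,s_1)$ we have $p_i=(a_i-y_i)/\mu\in\partial f(y_i)$ for all $i$. The sum $f(y_1)+f(y_2)=s+\mu$ is continuous and both terms are l.s.c., so both are continuous. Hence Lemma 3 applies at almost every $s$. In its notation, with $T=\sum_{j\ge3}U_j$,
$$U_1+U_2=1+\dot\mu,\qquad\dot B=1+T,\qquad\dot D=-2\mu\dot B. \tag{13}$$

**Claim.** *At such a point $s$, if $D(s)<r^2/\kappa^2$, then $\dot B(s)>0$.*

Differentiating $a_i=y_i+\mu p_i$ gives $\mu A_i/r=H_i+\dot\mu U_i$. Also $\mu\omega=\sqrt D$, so $\theta=\kappa\mu\omega/r<1$. Apply (10) to the curves run at speeds $\tau_i$, and discard the terms $(1-\theta)\tau_i^2H_i\ge0$. We obtain
$$\dot\mu\sum\tau_i^2U_i\le\theta\Big(\sum\tau_iU_i\Big)^2 .$$
Suppose that $T\le-1$. Then $\dot\mu>0$, because each $f\circ\xi_j$ is non-increasing and locally Lipschitz. Take $\tau_1=\tau_2=1$, and $\tau_j=-1/T\in(0,1]$ for $j\ge3$. By (13),
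$$\sum\tau_iU_i=\dot\mu,\qquad\sum\tau_i^2U_i=1+\dot\mu+1/T\ge\dot\mu .$$
Thus $\dot\mu^2\le\theta\dot\mu^2$, which is impossible. The claim follows.

By the claim and (13), $D$ is non-increasing as long as it is below $r^2/\kappa^2$. Since $D(s_0)\le d$, it stays below this level on $[s_0,s_1]$. Therefore $B$ is strictly increasing, contrary to (12). □

We finish by showing that $\kappa_n$ cannot be improved. Since $\kappa_n\to\sqrt2$, it follows that the constant of Theorem 1 is also the best one independent of $n$.

**Theorem 4.** *Let $X$ be a Hilbert space of dimension at least two, and let $n\ge2$. The infimum of $R_n(f)/R_2(f)$, over all proper l.s.c. functions $f$ with $0<R_2(f)<\infty$, equals $1/\kappa_n$.*

**Proof.** Extending a function by $+\infty$ outside a plane does not change any $R_n$. So we may take $X=\mathbb R^2$. For a large number $m$, define $\gamma>0$ by $1/\gamma+2/m^2=\sqrt2+1$. Put $p_1=(m^3,0)$, $p_2=(m^2,0)$, and consider the quadratic forms
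$$Q_1(h)=m^3\big[\sqrt2\,h_2^2-m^2(m^2h_1-h_2)^2\big],\qquad Q_2(k)=-\gamma m^5k_1^2 .$$
Write $\xi=m^2h_1$ and $\xi'=mk_1$. Since $h_2=(h_2-\xi)+(\xi+\xi')-\xi'$, the Cauchy–Schwarz inequality gives
$$(\sqrt2-1)h_2^2\le m^2(h_2-\xi)^2+m^2(\xi+\xi')^2+\gamma\xi'^2 .$$
Consequently,
$$Q_1(h)+Q_2(k)\le m^3\big(\|h\|^2+(\langle p_1,h\rangle+\langle p_2,k\rangle)^2\big),\qquad Q_1\le\sqrt2\,m^3\|\cdot\|^2,\qquad Q_2\le0. \tag{14}$$
Take points $o_1,o_2$ at distance $4$, and let $0<\eta<1$. On the disc $\Omega_\alpha=o_\alpha+\eta\mathbb B$, $\alpha=1,2$, define
$$f(o_\alpha+z)=\langle p_\alpha,z\rangle-\tfrac12Q_\alpha(z).$$
Set $f=+\infty$ elsewhere.

**Claim.** *For fixed $m$ and $0<\rho<1$, we have $R_2(f)\ge\rho$ for all small $\eta$.*

The set $E_2(f)$ has four pieces, lying over the sets $\Omega_\alpha\times\Omega_\beta$, at mutual distances greater than $2$. Suppose that the claim fails. Then, for some fixed $\alpha,\beta$ and a sequence $\eta\to0$, there is a point within distance $\rho$ of the corresponding piece with two nearest points $(x,y,t)$ and $(x+h,y+k,t+\Delta)$.

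The difference between that point and $(x,y,t)$ is not horizontal. Otherwise $(x,y,t)$ would be its unique nearest point in the convex set $\Omega_\alpha\times\Omega_\beta\times\mathbb R$. So the difference has the form $\lambda(x^*,y^*,-1)$, where $\lambda>0$ and $t=f(x)+f(y)$. Here
$$x^*=\nabla f(x)+\nu,\qquad y^*=\nabla f(y)+\nu',$$
with $\nu,\nu'$ normal to the discs and $\nabla f$ the gradient of the defining polynomial.

Put $\omega=(1+\|x^*\|^2+\|y^*\|^2)^{1/2}$ and $L^2=\|h\|^2+\|k\|^2+\Delta^2$. We have $\lambda\omega\le\rho$, $\langle\nu,h\rangle\le-\|\nu\|\|h\|^2/(2\eta)$, and similarly for $\nu'$. Equality of the two distances now gives
$$\frac\omega\rho L^2\le\frac{L^2}\lambda=2\big(\langle x^*,h\rangle+\langle y^*,k\rangle-\Delta\big)\le Q_\alpha(h)+Q_\beta(k)-\frac{\|\nu\|\|h\|^2+\|\nu'\|\|k\|^2}{\eta}. \tag{15}$$
It follows that $\omega,\nu,\nu'$ are bounded, that $L\to0$, and that $\langle x^*,h\rangle+\langle y^*,k\rangle-\Delta=O(L^2)$.

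Divide $(h,k,\Delta)$ by $L$ and pass to the limit along a subsequence, keeping the same letters. In the limit, $(h,k,\Delta)$ is a unit vector, $x^*=p_\alpha+\nu$ and $y^*=p_\beta+\nu'$. By (15),
$$\|\nu\|\|h\|=\|\nu'\|\|k\|=0,\qquad\Delta=\langle p_\alpha,h\rangle+\langle p_\beta,k\rangle,\qquad\frac\omega\rho\le Q_\alpha(h)+Q_\beta(k).$$
Let $l\in\{0,1,2\}$ be the number of non-zero vectors among $h,k$ whose disc is $\Omega_1$. The corresponding normals vanish, so $\omega\ge\sqrt l\,m^3$. In each of the three cases, (14) gives $Q_\alpha(h)+Q_\beta(k)\le\sqrt l\,m^3\le\omega$. This contradicts $\rho<1$ and proves the claim.

To bound $R_n(f)$ from above, consider the point $(o_1,o_2,\dots,o_2)$ and the direction $(h,k,\dots,k)$, where
$$h=(m^{-2},1),\qquad k=\Big(-\frac1{(n-1)m},\,0\Big).$$
The separable sum is smooth near this point, and this direction is orthogonal to its gradient $(p_1,p_2,\dots,p_2)$. Moreover,
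$$Q_1(h)+(n-1)Q_2(k)=m^3\Big(\sqrt2-\frac\gamma{n-1}\Big).$$
Applying (3) along this direction gives, for every $\eta$,
$$R_n(f)\le\frac{\sqrt{1+m^6+(n-1)m^4}\;\big(1+m^{-4}+\frac1{(n-1)m^2}\big)}{m^3\big(\sqrt2-\frac\gamma{n-1}\big)} .$$
In particular, $R_2(f)$ is finite. As $m\to\infty$, we have $\gamma\to\sqrt2-1$, and the right-hand side tends to $1/\kappa_n$. Since $\rho<1$ is arbitrary, the infimum is at most $1/\kappa_n$. The reverse inequality is Theorem 3. □
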